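# Log-Ratio Matching When Most Cells Are Empty

Claude

*Autonomous unpublished manuscript*

## Abstract

Log-ratio matching (LRM) gives conjugate generalized posteriors for discrete exponential families by fitting the model's log-ratios to those of a smoothed frequency table. It has been applied with apparent success to ten-dimensional count data, where that table should be almost empty. We ask what it estimates there, and answer for weakly dependent Conway–Maxwell–Poisson graphical models.

With large mean counts and an almost empty table, LRM with pseudo-count $\alpha$ estimates $\frac12\log(1+1/\alpha)$ times the true parameter. We find the multiplier at every degree of sparsity. It follows that LRM is consistent uniformly over count levels if and only if the dimension is at least three and one particular smoothing rule is used. That rule treats a state seen twice as if it had been seen once.

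The table can also be discarded. Replacing every estimated log-ratio by $-2$, with alternating weights on the matching set, gives a closed-form efficient estimator and a calibrated conjugate posterior. This holds in dimension $d=o(n^{1/4})$ once the mean counts exceed a multiple of $\log n$.

## 1 Introduction

A frequency table is *sparse* when a typical observation is the only one in its cell and the neighboring cells are empty. Multivariate count data usually produce such tables, because the number of cells grows exponentially with the dimension. The same growth makes normalization constants intractable.

For continuous intractable exponential families, Matsubara et al. (2022) obtained a conjugate generalized posterior. Its discrete counterpart, DFD-Bayes (Matsubara et al., 2024), needs Markov chain Monte Carlo. So do the recent posteriors of Sonobe et al. (2026) and Wang et al. (2026), the latter of which is calibrated without a learning rate in fixed dimension.

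Laplante et al. (2025) recovered conjugacy with LRM-Bayes, which uses an estimate of the probability mass function (PMF). Their theory fixes the data-generating distribution, so every cell eventually fills. Their graphical-model example, however, has 878 observations in ten dimensions, where even five effective values per coordinate give about $10^7$ cells. If no observations coincide or neighbor one another, all estimated log-ratios equal the same number. Why should the resulting fit be any good?

This paper shows that LRM then becomes score matching, multiplied by a constant that depends on the smoothing. Theorems 4.1 and 4.3 compute the constant, and Theorem 4.2 determines when the method is uniformly consistent. Theorem 4.4 turns the mechanism into a method that needs no PMF estimate, iteration or learning rate. To our knowledge, it gives the first conjugate posterior for an intractable count graphical model that is proved efficient and calibrated with a sample size polynomial in the dimension.

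## 2 Background

We first recall LRM and then the earlier ideas used in our analysis.

### 2.1 Log-Ratio Matching

Let $X_1,\dots,X_n$ be i.i.d. from a positive PMF $q_0$ on a countable set. Write $\mathbb P_n$ for the sample average, $\mathbb E_0$ for expectation over $x\sim q_0$, and $N(x)$ for the number of observations at $x$. Each state has a finite *matching set* $M(x)\not\ni x$. We assume symmetry: $x'\in M(x)$ if and only if $x\in M(x')$. Put $\delta g=g(x')-g(x)$.

For a model $p_\theta\propto\exp(\theta^\top T)$ and a PMF estimate $\hat q$, the LRM loss is, up to constants,
$$\mathbb P_n\sum_{x'\in M(x)}\big(\theta^\top\delta T-\delta\log\hat q\big)^2. \tag{1}$$
We minimize over all $\theta\in\mathbb R^p$. Under a flat prior, the LRM-Bayes posterior is a Gaussian centered at the minimizer, whatever the learning rate. It gives mass at most $1/2$ to any convex set that misses the minimizer. Calibrating the learning rate therefore cannot make the posterior consistent if the minimizer is not.

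### 2.2 Score Matching and Smoothed Counts

For continuous data, score matching fits a log-density $f$ by minimizing $\mathbb P_n\sum_i\{(\partial_if)^2+2\partial_i^2f\}$ (Hyvärinen, 2005). Pang et al. (2020) approximate this loss by finite differences and note that higher-order formulas are available. Ceylan and Gutmann (2018) obtain it as the small-noise limit of a contrastive loss. Koehler et al. (2023) bound its inefficiency through Poincaré inequalities, as we also do.

Integration by parts is not exact on a lattice. We control its error by the contour argument for the trapezoidal rule (Trefethen and Weideman, 2014). Related estimates for discrete Gaussians appear in Micciancio and Regev (2007).

Corrections to empirical log-odds are classical (Gart and Zweifel, 1967), and Uehara et al. (2020) obtain efficient estimators of unnormalized models from a consistent nonparametric plug-in. The smoothing rule singled out below is, up to a shift, the sequence that Grassberger (2003) introduced for entropy estimation. He also showed that its bias is exponentially small in well-filled cells. What is new here is that LRM forces this rule.

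## 3 Methodology

This section analyzes the LRM estimating equation at any sparsity, for any discrete model. It then defines a loss for count data that uses no PMF estimate. Proofs are in Appendix B.

### 3.1 Smoothing Rules

**Definition 3.1 (Smoothing Rule).** A *smoothing rule* is a function $y:\mathbb N_0\to\mathbb R$ such that
$$u(k):=k\{y(k)-y(k-1)\}\to1\quad\text{as }k\to\infty.$$
We set $u(0)=0$ and $U=\sup|u|$. We write $\hat\theta_y$ for the minimizer of (1) with $\delta\log\hat q=y(N(x'))-y(N(x))$.

Laplace smoothing with pseudo-count $\alpha$ per cell is $y(k)=\log(k+\alpha)$. This is the estimator of Laplante et al. with flat base weights. The *parity rule* is
$$y^\star(k)=2\sum_{j\le k,\ j\text{ odd}}\frac1j,\qquad\text{with values } 0,\ 2,\ 2,\ \tfrac83,\ \tfrac83,\dots$$

The rule enters the normal equations of (1) only through
$$W(g)=\mathbb P_n\sum_{x'\in M(x)}\delta g\,\{y(N(x'))-y(N(x))\},$$
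where $g$ runs over the components of $T$. For a matched pair, write $q=q_0(x)$, $q'=q_0(x')$ and $\Delta=\log(q'/q)$, and let $L\sim1+\mathrm{Bin}(n-1,q+q')$. For $\ell\ge1$ define
$$b_\ell(\Delta)=\mathbb E\{y(B)-y(\ell-B)\},\quad B\sim\mathrm{Bin}\Big(\ell,\frac{e^\Delta}{1+e^\Delta}\Big),\qquad \tau_\ell=2^{-\ell}\sum_{k=0}^\ell\binom\ell k u(k).$$

**Proposition 3.2 (Mean and Variance at Any Sparsity).** Suppose $|M(x)|\le M_{\max}$ and $\mathbb E_0\sum_{x'}(\delta g)^2<\infty$. Then, for an absolute constant $C$,
$$\mathbb EW(g)=\mathbb E_0\sum_{x'\in M(x)}\delta g\;\mathbb E b_L(\Delta),\tag{2}$$
$$\operatorname{Var}W(g)\le\frac{CU^2}{n}\,\mathbb E_0\Big[\Big(\sum_{x'}\delta g\Big)^2+M_{\max}\sum_{x'}(\delta g)^2e^{2|\Delta|}\min\{1,n(q+q')\}\Big].\tag{3}$$

On average, then, LRM fits $\mathbb Eb_L(\Delta)$ in place of the true log-ratio. The next result compares the two.

**Proposition 3.3 (The Parity Rule).**

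1. Every rule satisfies $|b_\ell(\Delta)|\le U|\Delta|$. As $\ell\to\infty$, $b_\ell(\Delta)\to\Delta$ and $\tau_\ell\to1$. As $\Delta\to0$, $\sup_\ell|b_\ell(\Delta)-\tau_\ell\Delta|=o(|\Delta|)$.
2. All $\tau_\ell$ equal $1$ if and only if $y-y^\star$ is constant.
3. For the parity rule,
$$|\mathbb Eb_L(\Delta)-\Delta|\le\min\big\{|\Delta|^3/12,\ |\Delta|e^{-2(n-1)\min(q,q')}\big\}.$$

The parity rule thus has small bias if the cells are well filled *or* if neighboring probabilities are close.

### 3.2 Inference Without a PMF Estimate

In a fully sparse table, the parity rule estimates every log-ratio by $-2$. This suggests using that number from the start.

**Definition 3.4 (The Constant-Target Loss and Posterior).** For data in $\mathbb N_0^d$, let $K=\lceil\log n\rceil$ and
$$w_j=\frac{2(-1)^{j+1}(K!)^2}{j^2(K-j)!\,(K+j)!},\qquad 1\le j\le K.$$
Let $\tilde\theta$ minimize
$$\mathbb P_n\sum_{i=1}^d\sum_{0<|j|\le K}w_{|j|}\Big(\log\frac{p_\theta(x+je_i)}{p_\theta(x)}+2\Big)^2,\tag{4}$$
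omitting points outside $\mathbb N_0^d$. With $\hat{\mathcal I}$ the sample covariance of $T$, the *constant-target posterior* for a prior $\pi$ is
$$\tilde\pi(\theta)\propto\pi(\theta)\exp\Big\{-\frac n2(\theta-\tilde\theta)^\top\hat{\mathcal I}(\theta-\tilde\theta)\Big\}.\tag{5}$$

The $w_j$ are the classical central-difference weights for a second derivative. The loss (4) is quadratic in $\theta$ and additive over observations, so one pass through the data and one linear solve give $\tilde\theta$. The posterior (5) is conjugate to Gaussian priors. It is itself an LRM-Bayes posterior, with the sample as matching set, the log-ratios of $p_{\tilde\theta}$ as targets, and learning rate $1/4$.

## 4 Theoretical Assessment

We study the Conway–Maxwell–Poisson (CMP) graphical model used by Laplante et al.:
$$p_\theta(x)\propto\exp\Big(\sum_i\theta_ix_i-\sum_{i<j}\theta_{ij}x_ix_j-\sum_i\nu_i\log x_i!\Big),\qquad x\in\mathbb N_0^d.$$
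It has $p=2d+\binom d2$ natural parameters. Put $\theta_{ji}=\theta_{ij}$ and $\mu_i=e^{\theta_i/\nu_i}$, and fix $\kappa\ge1$.

**Standing Assumption.** The data come from $q_0=p_{\theta_0}$, where $\theta_0$ may depend on $n$. For some *count level* $\mu\ge1$ and all $i\neq j$,
$$\mu\le\mu_i\le\kappa\mu,\qquad \kappa^{-1}\le\nu_i\le\kappa,\qquad \theta_{ij}\ge0,\qquad \sum_{k\ne i}\theta_{ik}\mu_k\le\nu_i/4.$$

The mean counts are then of order $\mu$. The last condition bounds the total interaction at each node, but allows any graph. Let $\Theta_d$ be the set of all such parameters, over all $\mu\geq 1$.

For $\hat\theta_y$ we use $M(x)=\{x+je_i:i\le d,\ 0<|j|\le J\}\cap\mathbb N_0^d$ with $J$ fixed. Laplante et al. take $J=2$. Errors are measured in the Fisher norm $\|v\|_{\mathcal I}^2=v^\top\mathcal Iv$, where $\mathcal I=\operatorname{Cov}_0(T)$. In Theorems 4.1, 4.3 and 4.4 we have $\|\theta_0\|_{\mathcal I}\asymp\sqrt d$, by Lemma A.3.

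### 4.1 Fixed Dimension

For $0\le\lambda<\infty$, let
$$\tau(\lambda)=\mathbb E\,\tau_{1+P},\qquad P\mid Q\sim\mathrm{Poisson}(2\lambda e^{-Q/2}),\quad Q\sim\chi^2_{d+2},$$
and let $\tau(\infty)=1$.

**Theorem 4.1 (The Limit at Every Sparsity).** Fix $d$ and a rule $y$. Suppose $n,\mu\to\infty$ and $n\max_xq_0(x)\to\lambda\in[0,\infty]$.

1. If $d\ge3$, then $\|\hat\theta_y-\tau(\lambda)\theta_0\|_{\mathcal I}\to0$ in probability.
2. If $d\le2$ and $0<\lambda<\infty$, there is no constant $\tau$ for which $\|\hat\theta_y-\tau\theta_0\|_{\mathcal I}\to0$ in probability.

In the first case LRM fits the tempered distribution $q_0^{\tau(\lambda)}$. In the second, the noise from neighboring observations does not average out.

**Theorem 4.2 (Uniform Consistency).** Fix $d$ and a rule $y$. Then
$$\sup_{\theta_0\in\Theta_d}\Pr\big(\|\hat\theta_y-\theta_0\|_{\mathcal I}>\epsilon\big)\to0\quad\text{for every }\epsilon>0$$
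if and only if $d\ge3$ and $y-y^\star$ is constant.

In particular, no fixed pseudo-count gives uniform consistency, and neither does any strictly increasing rule.

### 4.2 Growing Dimension

From here on $d$ may depend on $n$, and $C_0$ is a sufficiently large constant depending only on $\kappa$.

**Theorem 4.3 (Tempering in High Dimension).** Suppose $\mu\ge C_0\log n$, $d^2=o(n)$ and $n\le\mu^{d/5}$. Then, for every rule $y$,
$$\frac{\|\hat\theta_y-\tau_1\theta_0\|_{\mathcal I}}{\|\theta_0\|_{\mathcal I}}=O_P\Big(\sqrt{\frac dn}+\frac1\mu\Big),\qquad \tau_1=\frac{y(1)-y(0)}2.$$

The condition $n\le\mu^{d/5}$ holds for large $n$ whenever $d\ge\log n$. For Laplace smoothing, $\tau_1=\frac12\log(1+1/\alpha)$, which equals one only at
$$\alpha=1/(e^2-1)\approx0.157.$$

Laplante et al. analyze their ten-dimensional data with $\alpha=0.1$, and report that $\alpha=0.5$ and $\alpha=1$ move predictive mass to unseen outcomes. Read as pseudo-counts per cell, these values give multipliers $1.20$, $0.55$ and $0.35$. This plausibly explains both the good fit and the sensitivity, although we have not reanalyzed the data.

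The alternating weights in (4) remove the remaining $1/\mu$ term.

**Theorem 4.4 (Efficiency & Calibration).** Suppose $\mu\ge C_0\log n$ and $d^2=o(n)$. With probability tending to one, (4) has a unique minimizer, and
$$\|\tilde\theta-\theta_0\|_{\mathcal I}=O_P\big(\sqrt{p/n}\big).$$
If also $d^4=o(n)$, then for every deterministic sequence of nonzero $v\in\mathbb R^p$,
$$\frac{\sqrt n\,v^\top(\tilde\theta-\theta_0)}{\sqrt{v^\top\mathcal I^{-1}v}}\xrightarrow{d}\mathcal N(0,1),\qquad \frac{v^\top\hat{\mathcal I}^{-1}v}{v^\top\mathcal I^{-1}v}\xrightarrow{P}1.$$
Hence, under a flat prior on $\mathbb R^p$, equal-tailed credible intervals for $v^\top\theta$ from (5) have asymptotically exact coverage and efficient length.

This is stronger than a normal approximation to the counts. For Poisson counts with $\mu\asymp\log n$, the skewness $\mu^{-1/2}$ is far larger than $n^{-1/2}$. The proof keeps the model's full shape and shows that discreteness contributes only $e^{-c\mu}$.

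Logarithmic growth of $\mu$ is also what exact score matching needs. For a Poisson log-mean it returns $\mathbb P_n\psi(x+1)$, where $\psi$ is the digamma function. The bias of this estimator is $\int_\mu^\infty e^{-s}s^{-1}ds\sim e^{-\mu}/\mu$ (Grassberger, 2003, Eq. 21).

## 5 Conclusion

LRM can succeed because its table estimates the PMF, or because neighboring probabilities are close and its loss imitates score matching. For CMP graphical models in at least three dimensions, the parity rule is the only smoothing rule that is correct in both cases and throughout the transition between them. When mean counts are at least logarithmic in $n$, the second mechanism alone supports efficient conjugate inference.

Propositions 3.2 and 3.3 hold for any discrete model. The theorems require a well-specified, weakly dependent CMP model, and we have not tracked $C_0$ or run experiments. High-dimensional models with small counts, including binary models, are not covered.

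## References

- Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.
- Ceylan, C. and Gutmann, M. U. (2018). Conditional noise-contrastive estimation of unnormalised models. *ICML*.
- Gart, J. J. and Zweifel, J. R. (1967). On the bias of various estimators of the logit and its variance with application to quantal bioassay. *Biometrika* 54.
- Grassberger, P. (2003). Entropy estimates from insufficient samplings. arXiv:physics/0307138.
- Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *JMLR* 6.
- Koehler, F., Heckett, A. and Risteski, A. (2023). Statistical efficiency of score matching: the view from isoperimetry. *ICLR*.
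- Laplante, W., Altamirano, M., Knoblauch, J., Duncan, A. and Briol, F.-X. (2025). Conjugate generalized Bayesian inference for discrete doubly intractable problems. arXiv:2511.23275.
- Matsubara, T., Knoblauch, J., Briol, F.-X. and Oates, C. J. (2022). Robust generalised Bayesian inference for intractable likelihoods. *JRSS B* 84.
- Matsubara, T., Knoblauch, J., Briol, F.-X. and Oates, C. J. (2024). Generalized Bayesian inference for discrete intractable likelihood. *JASA* 119.
- Micciancio, D. and Regev, O. (2007). Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.* 37.
- Pang, T., Xu, K., Li, C., Song, Y., Ermon, S. and Zhu, J. (2020). Efficient learning of generative models via finite-difference score matching. *NeurIPS*.
- Sonobe, N., Sugasawa, S., Mochihashi, D. and Matsuda, T. (2026). Contrastive Bayesian inference for unnormalized models. arXiv:2603.09306.
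- Trefethen, L. N. and Weideman, J. A. C. (2014). The exponentially convergent trapezoidal rule. *SIAM Review* 56.
- Uehara, M., Kanamori, T., Takenouchi, T. and Matsuda, T. (2020). A unified statistically efficient estimation framework for unnormalized models. *AISTATS*.
- Wang, J., Pati, D. and Bhattacharya, A. (2026). Calibration-free robust Bayesian inference for discrete unnormalized models. arXiv:2610.09214.

# Supplementary Material

Appendix A compares the CMP model with a continuous version of itself. Appendix B proves the results of the main text. We use two standard inequalities.

- **Efron–Stein** (Boucheron et al., 2013, Theorem 3.1). If $W$ is a function of independent $X_1,\dots,X_n$ and $W_t$ does not depend on $X_t$, then $\operatorname{Var}W\le\sum_t\mathbb E(W-W_t)^2$.
- **Poincaré** (Brascamp and Lieb, 1976). A density proportional to $e^F$ on a convex set, with $-\nabla^2F\succeq cI$, satisfies $\operatorname{Var}G\le c^{-1}\mathbb E|\nabla G|^2$. Consequently, the $k$th absolute centered moment of a 1-Lipschitz function is bounded in terms of $k$ and $c$ alone (Bakry et al., 2014, Section 4.4).

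## A Auxiliary Results

Positive constants $c,C$ may change between lines. They depend only on $\kappa$, and on $J$ and $y$ where these appear. We call $\mu$ *large* if $\mu\ge C\log(2d)$ for a sufficiently large $C$.

Extend $F=\theta_0^\top T$ off the lattice by $x!=\Gamma(x+1)$. For large $\mu$, define the box
$$\mathcal B=\prod_i[l_i,r_i],\qquad l_i=\lceil\mu_i/4\rceil+\tfrac12,\quad r_i=\lfloor2\mu_i\rfloor-\tfrac12.$$
Let $\bar{\mathbb E}$ denote expectation under the density proportional to $e^F$ on $\mathcal B$. Put $m=\bar{\mathbb E}x$, $\sigma=\sqrt\mu$ and $z=(x-m)/\sigma$. The symbols $\nabla$ and $\partial_i$ denote derivatives in $z$.

**Lemma A.1 (Localization).** For all $\mu\ge1$ and $s>0$, $\mathbb E_0e^{sx_i/\mu}\le C_s$. For large $\mu$:

1. $q_0(\mathcal B^c)\le e^{-c\mu}$ and $m_i\in[\mu_i/3,5\mu_i/3]$.
2. With the other coordinates fixed in $\mathcal B$, $e^{F(l_i)}+e^{F(r_i)}\le e^{-c\mu}\int_{l_i}^{r_i}e^F dx_i$.
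3. On $\mathcal B$, $cI\preceq-\nabla^2F\preceq CI$.

*Proof.* We have
$$\partial F/\partial x_i=\nu_i\{\log\mu_i-\psi(x_i+1)\}-\sum_{j\ne i}\theta_{ij}x_j,$$
and $\log x\le\psi(x+1)\le\log(x+1)$. So this derivative is at most $\nu_i\log(\mu_i/x_i)$. It is therefore at most $-(s+1)$ beyond $C_s\mu$, which gives the exponential moments, and at most $-c$ beyond $3\mu_i/2$.

If $x_j\le2\mu_j$ for all $j\neq i$, the derivative is at least $\nu_i\{\log(\mu_i/(x_i+1))-1/2\}$. This exceeds $c$ for $x_i\le\mu_i/2$. Thus the conditional law of $x_i$, discrete or continuous, decays geometrically away from $[\mu_i/2,3\mu_i/2]$. Parts 1 and 2 follow, using a union bound first over upper tails and then over lower tails.

For part 3, note that $1/(3\mu_i)\le\psi'(x_i+1)\le4/\mu_i$ on $\mathcal B$. The inequality $2|v_iv_j|\le v_i^2\mu_j/\mu_i+v_j^2\mu_i/\mu_j$ gives
$$\Big|\sum_{i\ne j}\theta_{ij}v_iv_j\Big|\le\sum_i\frac{\nu_iv_i^2}{4\mu_i}.$$
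So the negative Hessian in $x$ lies between $\operatorname{diag}(\nu_i/(12\mu_i))$ and $\operatorname{diag}(5\nu_i/\mu_i)$. ∎

Call $G$ *tame* if it is holomorphic near $\{x\in\mathbb C^d:\operatorname{Re}x_i\ge0\ \forall i\}$ and bounded on that set by $(2d\mu+|x|)^k$. One fixed exponent $k$ suffices for all uses below.

**Lemma A.2 (Sums and Integrals).** For large $\mu$ and tame $G$,
$$|\mathbb E_0G-\bar{\mathbb E}G|\le e^{-c\mu},\qquad |\bar{\mathbb E}(\partial_iG+G\,\partial_iF)|\le e^{-c\mu}.\tag{6}$$
Moreover, $\sum_{x\in\mathcal B\cap\mathbb Z^d}e^F\ge\frac12\int_{\mathcal B}e^F dx$.

*Proof.* The second bound in (6) follows from integration by parts and Lemma A.1(2). For the first, Cauchy–Schwarz and Lemma A.1 allow us to condition $q_0$ on $\mathcal B$.

Fix all coordinates but the $i$th in $\mathcal B$, and put $H=Ge^F$. Consider the complex rectangle with real part in $[l_i,r_i]$ and imaginary part in $[-s,s]$, where $s=\mu/(2\kappa)$. On it, $|\psi'(\zeta+1)|\le1/\operatorname{Re}\zeta\le4/\mu$. Since $F'$ is real on the real axis, Taylor's formula gives
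$$\operatorname{Re}F(x_i+\mathrm iv)\le F(x_i)+2\kappa v^2/\mu\le F(x_i)+|v|.$$

Let $\Gamma_\pm$ run from $l_i$ to $r_i$ along the upper and lower boundary of the rectangle. The residue theorem gives
$$\sum_{l_i<j<r_i}H(j)-\int_{l_i}^{r_i}H=\sum_\pm\int_{\Gamma_\pm}\frac{H(\zeta)}{e^{\mp2\pi\mathrm i\zeta}-1}\,d\zeta.$$
On the horizontal sides the denominator has modulus at least $e^{2\pi s}-1$. On the vertical sides it has modulus at least $e^{2\pi|v|}$, because $l_i$ and $r_i$ are half-integers. By Lemma A.1(2), the difference is at most $Ce^{-c\mu}\sup|G|\int_{l_i}^{r_i}e^F$, with the supremum taken over the rectangle.

Now replace sums by integrals one coordinate at a time. Taking $G=1$ shows that all intermediate total masses agree to a factor $1+O(de^{-c\mu})$. For general $G$, the normalized error is at most $Cde^{-c\mu}\sup|G|$. The polynomial factors are absorbed because $\mu$ is large. ∎

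Let $V$ be the space of functions $v^\top T$ modulo constants. Define
$$\phi_i=\frac{\log\Gamma(x_i+1)-\log\Gamma(m_i+1)-\psi(m_i+1)(x_i-m_i)}{\mu\,\psi'(m_i+1)},\qquad\rho_i=\partial_i\phi_i-z_i.$$
On $\mathcal B$ we have $|\partial_i^2\phi_i|\le C$ and $|\partial_i^3\phi_i|\le C/\sigma$. Hence
$$|\rho_i|\le Cz_i^2/\sigma,\qquad|\partial_i\rho_i|\le C|z_i|/\sigma.\tag{7}$$

Each $g\in V$ has a unique representative
$$g=a^\top z+\sum_{i<j}A_{ij}z_iz_j+\sum_iA_{ii}\phi_i,\qquad A=A^\top.$$
Its gradient is $\nabla g=a+Az+\eta^g$, where $\eta_i^g=A_{ii}\rho_i$. Put $|g|_i^2=a_i^2+\sum_jA_{ij}^2$ and $\|g\|^2=\sum_i|g|_i^2$.

By the Poincaré inequality, each basis function has bounded moments under $\bar{\mathbb E}$, and $\bar{\mathbb E}|\partial_ig|^4\le C|g|_i^4$. By (6), the same bounds on fourth moments hold under $\mathbb E_0$. Finally, set
$$\mathcal E(g,h)=\mathbb E_0\,\nabla g^\top\nabla h,\qquad S_g=\sum_i\partial_i^2g+\nabla F^\top\nabla g,\qquad\Omega=-\nabla^2F(m).$$

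**Lemma A.3 (Score Matching on the Lattice).** For large $\mu$ and $g,h\in V$:

1. $F$ has coefficients $(a^F,-\Omega)$ with $|a^F_i|\le C/\sigma$. Also, $\|F\|\asymp\sqrt d$ and $\max_{\mathcal B}q_0\le(C/\mu)^{d/2}$.
2. $|\mathbb E_0S_g|\le e^{-c\mu}\|g\|$ and $|\operatorname{Cov}_0(S_g,h)+\mathcal E(g,h)|\le e^{-c\mu}\|g\|\|h\|$.
3. There is $g^*\in V$ with $\|g^*\|\le C\|g\|$ and $\operatorname{Var}_0(S_g+g^*)\le C\|g\|^2/\mu$.
4. $\mathcal E(g,g)\asymp\operatorname{Var}_0g\asymp\|g\|^2$ and $\operatorname{Var}_0S_g\le C\|g\|^2$.

*Proof.* After scaling $g$ and $h$ to unit norm, all integrands are tame. By (6), we may compute under $\bar{\mathbb E}$.

*Part 1.* Write $\nabla F=-\Omega z+\varepsilon$, where $\varepsilon_i=a_i^F-\Omega_{ii}\rho_i$. Taking $G=1$ in (6) gives $|\bar{\mathbb E}\varepsilon_i|\le e^{-c\mu}$. Then (7) bounds $a_i^F$, and Lemma A.1(3) gives $\|F\|\asymp\sqrt d$.

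Strong concavity gives $F\le F(m)+Cd$ on $\mathcal B$. On the cube $|z|_\infty\le1$, which lies in $\mathcal B$, we have $F\ge F(m)-Cd$. By Lemma A.2, the normalization constant is at least $\frac12(2\sigma)^de^{F(m)-Cd}$. This bounds $q_0$ on $\mathcal B$.

*Part 2.* Apply (6) to $G=\partial_ig$ and to $G=h\,\partial_ig$, and sum over $i$.

*Part 3.* Let $g^*$ have coefficients $(\Omega a,\Omega A+A\Omega)$. Put $D_g=\nabla^2g-A=\operatorname{diag}(A_{ii}\partial_i\rho_i)$, and define $D_F$ likewise. Differentiation gives
$$\nabla(S_g+g^*)=(A_{ii}\partial_i^3\phi_i)_i+\eta^{g^*}-\Omega\eta^g+D_F\nabla g+D_g\nabla F+A\varepsilon.$$
Each term has mean square at most $C\|g\|^2/\mu$:

- For the first three, use $|\partial_i^3\phi_i|\le C/\sigma$ and (7).
- For the next two, apply Cauchy–Schwarz in each coordinate, using (7), the fourth-moment bound and $|F|_i\le C$.
- For the last, the Poincaré inequality gives $\operatorname{Var}(A\varepsilon)_k\le C\sum_iA_{ki}^2\bar{\mathbb E}(\partial_i\rho_i)^2\le C|g|_k^2/\mu$, and the mean is exponentially small.

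A further application of the Poincaré inequality proves the claim.

*Part 4.* The upper bounds follow from the moment bounds, the Poincaré inequality and part 3. For a unit vector $v$, (6) gives $\operatorname{Cov}(v^\top z,v^\top\nabla F)=-1+O(e^{-c\mu})$, while $\operatorname{Var}(v^\top\nabla F)\le C$. So $\operatorname{Cov}(z)\succeq cI$, and therefore $\bar{\mathbb E}|a+Az|^2\ge c\|g\|^2$. Since $\bar{\mathbb E}|\eta^g|^2\le C\|g\|^2/\mu$, we obtain $\mathcal E(g,g)\ge c\|g\|^2$. Finally, part 2 gives
$$\operatorname{Var}g\ge\operatorname{Cov}(g,S_g)^2/\operatorname{Var}S_g\ge c\|g\|^2.\qquad∎$$

By part 4, $\|\cdot\|$ is equivalent to the Fisher norm, uniformly in $d$ and $\mu$.

**Lemma A.4 (The Constant-Target Minimizer).** Suppose $d^2=o(n)$ and $\mu\ge C_0\log n$. Consider (4) in either of two cases:

- **(a)** $K=J$ and $w_j=1/s_J$, where $s_J=\sum_{j\le J}j^2$. Set $\gamma=1/\mu$.
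- **(b)** $K$ and $w$ are as in Definition 3.4. Set $\gamma=1/n$.

With probability tending to one there is a unique minimizer $\hat f\in V$, and $\|\hat f-F\|=O_P(d/\sqrt n+\gamma\sqrt d)$. In case (b),
$$\sup_{\|g\|=1}|\mathcal E(g,\hat f-F)+\mathbb P_nS_g|=O_P(d^2/n).\tag{8}$$

*Proof.* Choose $C_0$ so that $e^{-c\mu}\le n^{-2}$. With probability tending to one, all observations lie in $\mathcal B$ and no term of (4) is omitted. We work on that event.

**1. Finite differences.** Let $R=\mu/8$, let $G$ be holomorphic on $|\zeta|\le R$ with $G(0)=0$, and let $\omega(\zeta)=\prod_{|j|\le K}(\zeta-j)$. Since $\omega'(j)=(-1)^{K-j}(K-j)!(K+j)!$, the residue theorem gives, for the alternating weights,
$$G''(0)-\sum_{0<|j|\le K}w_{|j|}G(j)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=R}\frac{2\omega'(0)G(\zeta)}{\zeta^2\omega(\zeta)}\,d\zeta.$$
For $R\ge2K$, the right side has modulus at most $2R^{-2}(2K/R)^{2K}\max|G|$.

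In case (b), we may assume $\mu\ge16eK$. Then $\mu(16K/\mu)^{2K}\le16Ke^{1-2K}\le C/n$, so the error is at most $C\gamma\mu^{-3}\max|G|$. In case (a) the same bound holds: apply the formula with $K=1$ to $\zeta\mapsto G(j\zeta)$ for each $j\le J$, and sum.

**2. The normal equations.** Write $\delta_{ij}g=g(x+je_i)-g(x)$ and
$$\mathcal E_w(g,h)=\frac\mu2\,\mathbb P_n\sum_{i,j}w_{|j|}\,\delta_{ij}g\,\delta_{ij}h,\qquad\mathcal L_w(g)=\mu\,\mathbb P_n\sum_{i,j}w_{|j|}\,\delta_{ij}g.$$
Up to constants, (4) equals $\mathcal E_w(f,f)+2\mathcal L_w(f)$.

For $x\in\mathcal B$ and $|\zeta|\le R$, the bound on $\psi'$ gives
$$|g(x+\zeta e_i)-g(x)|\le C\mu\big(|\partial_ig(x)|+|A_{ii}|\big).$$
Apply step 1 to this increment and to products of two such increments. With $H(g)^2=\mathbb P_n|\nabla g|^2+\|g\|^2$, Cauchy–Schwarz yields
$$|\mathcal E_w(g,h)-\mathbb P_n\nabla g^\top\nabla h|\le C\gamma H(g)H(h),\qquad\Big|\mathcal L_w(g)-\mathbb P_n\sum_i\partial_i^2g\Big|\le C\gamma\sqrt d\,H(g).$$

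**3. Sampling errors.** Each $\partial_ig$ is a linear combination of the entries of
$$\xi=(1,z_1,\dots,z_d,\partial_1\phi_1,\dots,\partial_d\phi_d),$$
with a coefficient vector of length $|g|_i$. These entries have bounded fourth moments, so $(\mathbb P_n-\mathbb E_0)\xi\xi^\top$ has Frobenius norm $O_P(d/\sqrt n)$. It follows that $H(g)=O_P(1)\|g\|$ uniformly in $g$, and
$$\|\mathcal E_w-\mathcal E\|_{\mathrm{op}}=O_P(d/\sqrt n+\gamma).\tag{9}$$
By Lemma A.3(4), $\mathcal E_w(g,g)\ge c\|g\|^2$ for all $g$ with probability tending to one. The minimizer is then unique and satisfies, uniformly in $g$,
$$\mathcal E_w(g,\hat f-F)=-\mathcal L_w(g)-\mathcal E_w(g,F)=-\mathbb P_nS_g+O_P(\gamma\sqrt d)\|g\|.$$
Summing second moments over an orthonormal basis of $V$ gives $\sup_{\|g\|=1}|\mathbb P_nS_g|=O_P(\sqrt{p/n})$. This proves the error bound. Substituting that bound and (9) into the last display proves (8). ∎

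## B Proofs of Theoretical Results

### B.1 Proposition 3.2

Write $N=N(x)$ and $N'=N(x')$. By symmetry of $M$,
$$nW(g)=\sum_{\{x,x'\}}(N+N')\{y(N')-y(N)\}\,\delta g,$$
where the sum is over unordered matched pairs. Given $N+N'=\ell$, the summand has mean $\ell\,b_\ell(\Delta)\delta g$. Size-biasing the binomial law of $N+N'$ gives the unconditional mean $n(q+q')\mathbb Eb_L(\Delta)\delta g$. Since $b_\ell$ is odd, $b_L(\Delta)\delta g$ is symmetric in the pair, and (2) follows.

For (3), let $W_t$ be $W(g)$ computed without $X_t$, keeping the divisor $n$. Condition on $X_t=x$. Let $k,k'$ count the other observations at $x,x'$, and put $\ell=k+k'$. Then $n(W-W_t)=\sum_{x'}D(k,k')\,\delta g$, where
$$D(k,k')=y(k')-y(k)-(\ell+1)\{y(k+1)-y(k)\}.$$
Since $|y(k+1)-y(k)|\le U/(k+1)$, we have $|D|\le2U(\ell+1)/(\min(k,k')+1)$.

For $B\sim\mathrm{Bin}(\ell,r)$,
$$\mathbb E(B+1)^{-2}\le2\,\mathbb E\{(B+1)(B+2)\}^{-1}\le2\{(\ell+1)r\}^{-2}.$$
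Given $\ell$, both $k$ and $k'$ are binomial with $r\ge e^{-|\Delta|}/2$. Hence $\mathbb E(D^2\mid\ell)\le CU^2e^{2|\Delta|}$. Because $D=D(0,0)$ when $\ell=0$,
$$\mathbb E\{D-D(0,0)\}^2\le CU^2e^{2|\Delta|}\min\{1,n(q+q')\}.$$
Separate the term $D(0,0)\sum_{x'}\delta g$, apply Cauchy–Schwarz to the rest, and use Efron–Stein. ∎

### B.2 Proposition 3.3

Let $r=e^\Delta/(1+e^\Delta)$. For $B\sim\mathrm{Bin}(\ell,r)$ we have $\frac d{dr}\mathbb Ey(B)=\mathbb Eu(B)/r$. Therefore
$$b_\ell'(\Delta)=(1-r)\,\mathbb Eu(B)+r\,\mathbb Eu(\ell-B),\qquad b_\ell(0)=0.$$
Thus $|b_\ell'|\le U$ and $b_\ell'(0)=\tau_\ell$, and $b_\ell'\to1$ uniformly on compact sets. In particular, the $b_\ell'$ are equicontinuous at zero. This proves part 1.

The equations $\tau_\ell=1$ are triangular in $u(1),u(2),\dots$, so they have a unique solution. It is $u(k)=1-(-1)^k$, which corresponds to $y^\star$. This proves part 2.

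For this rule, with $s=\tanh(\Delta/2)$, the display above becomes $b_\ell'=1-s^{2\lceil\ell/2\rceil}$. Integrating $s^2\le\Delta^2/4$ gives the first bound in part 3. Also $|b_\ell(\Delta)-\Delta|\le|\Delta||s|^\ell$, and
$$\mathbb E|s|^L\le\{1-(q+q')(1-|s|)\}^{n-1}=\{1-2\min(q,q')\}^{n-1}.$$
This gives the second bound. ∎

### B.3 Theorem 4.1

Constants may now depend on $d$. Passing to a subsequence, assume that $\Omega$ converges, and denote its limit also by $\Omega$. Hold the coefficients $(a,A)$ of $g$ fixed. With the equal weights of Lemma A.4(a), the function $\hat f=\hat\theta_y^\top T$ solves
$$\mathcal E_w(g,\hat f)=\bar W(g):=\frac{\mu}{2s_J}W(g).\tag{10}$$

**1. Local limits.** For all matched pairs, $|\Delta|\le C(1+\log\mu+|x|/\mu)$ and $\delta g$ is polynomially bounded in $\mu+|x|$. By Lemma A.1 and Cauchy–Schwarz, states outside $\mathcal B$ contribute $O(e^{-c\mu})$ to the expectations in (2) and (3). The same holds for the first two moments of the summands of $\mathcal E_w$.

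For $x\in\mathcal B$, Taylor's formula gives
$$\sigma\,\delta_{ij}g=j\,\partial_ig+O(1/\sigma),\qquad|\partial_ig|\le C(1+|z|),\qquad\sum_{x'}\delta g=O(1/\mu).$$
The same bounds hold for $F$. In particular, $|\Delta|\le C$ there.

Next, $F-F(m)\to-z^\top\Omega z/2$ locally uniformly, and $F-F(m)\le C-c|z|^2$ on $\mathcal B$. In the $z$ coordinates, $\mathcal B$ exhausts $\mathbb R^d$. Expectations over $\mathcal B$ are therefore dominated Riemann sums for $Z\sim\mathcal N(0,\Omega^{-1})$, and $q_0(x)/\max q_0\to e^{-z^\top\Omega z/2}$ locally uniformly.

By Chebyshev's inequality, $\mathcal E_w$ converges in probability to the positive definite form $\mathcal E_\infty(g,g)=\mathbb E|a+AZ|^2$. The coefficients of $F$ tend to $(0,-\Omega)$, so $\mathcal E_w(g,F)\to-\operatorname{tr}A$.

**2. The case $d\ge3$.** By (3) and Lemma A.3(1),
$$\operatorname{Var}\bar W(g)\le C\big(n^{-1}+\mu^{1-d/2}\big)\to0.$$
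Let $Q=Z^\top\Omega Z\sim\chi^2_d$. Put $\vartheta(Q)=\mathbb E(\tau_{1+P}\mid Q)$ with $P\mid Q\sim\mathrm{Poisson}(2\lambda e^{-Q/2})$, or $\vartheta=1$ if $\lambda=\infty$. Equation (2), Proposition 3.3(1) and the Poisson limit of the binomial give
$$\mathbb E\bar W(g)\to-\mathbb E\{\vartheta(Q)(a+AZ)^\top\Omega Z\}=-\frac{\mathbb E\{Q\vartheta(Q)\}}d\operatorname{tr}A=-\tau(\lambda)\operatorname{tr}A.$$
The first equality uses rotational symmetry of $\Omega^{1/2}Z$. The second holds because size-biasing $\chi^2_d$ gives $\chi^2_{d+2}$. So $\mathcal E_w(g,\hat f-\tau(\lambda)F)\to0$ for each $g$, which proves part 1.

**3. The case $d\le2$.** If $\|\hat f-\tau F\|\to0$, then (10) forces $\bar W(z_1)\to0$ in probability. We show that this fails.

Normalize $y(0)=0$. Since $u(k)\to1$, the rule is not linear. Choose $k\ge2$ with $\beta:=y(k)-ky(1)\ne0$.

Here $n\asymp\sigma^d$, and $nq_0(x)\asymp1$ on the cube $|z|_\infty\le1$. Pack this cube with $\asymp n$ disjoint segments parallel to $e_1$, each of $2J+2$ cells. Call a segment *good* if its two central cells have counts $1$ and $k$, in either order, and its other cells are empty.

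Each segment is good with probability at least $c$. Changing one observation changes the number of good segments by at most two. By Efron–Stein and Chebyshev, at least $cn$ segments are good with probability tending to one.

Condition on which segments are good and on all counts outside them. The multinomial probabilities factorize, so the orders within the good segments are independent. Their odds are $(q'/q)^{k-1}$, which tend to one uniformly. The observations in a good segment contribute $\pm\beta\sigma/(2ns_J)$ to $\bar W(z_1)$ according to the order, and no other term depends on that order.

By the central limit theorem, $\bar W(z_1)$ is conditionally asymptotically normal, with standard deviation of order $\sigma/\sqrt n\asymp\sigma^{1-d/2}\ge1$. It cannot converge to a constant. ∎

### B.4 Theorem 4.2

**Necessity.** Take independent Poisson coordinates with mean $\mu$ defined by $n(2\pi\mu)^{-d/2}=\lambda\in(0,\infty)$. Then $n\max q_0\to\lambda$. For $d\le2$, Theorem 4.1(2) rules out consistency.

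For $d\ge3$ and $y-y^\star$ nonconstant, let $\ell$ be the first index with $\tau_\ell\ne1$. As $\lambda\to0$, we have $\Pr(1+P=\ell)\asymp\lambda^{\ell-1}$ and $\Pr(1+P>\ell)=O(\lambda^\ell)$. So $\tau(\lambda)\ne1$ for small $\lambda>0$. Since $\|\theta_0\|_{\mathcal I}\asymp1$, Theorem 4.1(1) rules out consistency.

**Sufficiency.** It is enough to show that every sequence of sample sizes and parameters has a subsequence along which the estimator is consistent. If $\mu$ is unbounded, choose a subsequence satisfying Theorem 4.1, and note that $\tau(\lambda)\equiv1$ for the parity rule.

If $\mu$ is bounded, choose a subsequence along which $\theta_0$ converges. By Lemma A.1, all exponential moments are uniformly bounded, so $q_0$ converges and $\mathcal I$ is bounded. The matrix $\mathbb P_n\sum_{x'}\delta T\,\delta T^\top$ converges in probability to some $\Lambda$. This limit is positive definite, because the matching graph is connected and the components of $T$ are linearly independent modulo constants.

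For each matched pair, $L\to\infty$ in probability. So (2), Proposition 3.3(1) and uniform integrability give $\mathbb EW(T)-\Lambda\theta_0\to0$. By (3), the variance is $O(1/n)$. Hence $\hat\theta_y-\theta_0\to0$ in probability. ∎

### B.5 Theorem 4.3

With probability tending to one, all observations lie in $\mathcal B$. By Lemma A.3(1), the probability that two observations in $\mathcal B$ are equal or matched is at most
$$n^2(2dJ+1)(C/\mu)^{d/2}\le(2dJ+1)\big(C\mu^{-1/10}\big)^d\to0.$$
If there is no such pair, every estimated log-ratio in (1) equals $y(0)-y(1)=-2\tau_1$. By linearity of the normal equations, $\hat\theta_y^\top T$ is then $\tau_1$ times the minimizer in Lemma A.4(a). That lemma and $\|F\|\asymp\sqrt d$ give the result. ∎

### B.6 Theorem 4.4

Existence, uniqueness and the rate follow from Lemma A.4(b), since $p\asymp d^2$.

**1. Linear expansion.** Scale $v$ so that $v^\top\mathcal I^{-1}v=1$, and put $h=v^\top\mathcal I^{-1}T$. Then $\operatorname{Var}_0h=1$ and $\operatorname{Cov}_0(h,\theta^\top T)=v^\top\theta$. Let $g\in V$ solve $\mathcal E(g,\cdot)=\operatorname{Cov}_0(h,\cdot)$ on $V$. By Lemma A.3(4), $\|g\|$ and $\|h\|$ are bounded. Equation (8) gives
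$$v^\top(\tilde\theta-\theta_0)=-\mathbb P_nS_g+O_P(d^2/n).$$

**2. Efficiency.** Let $R=S_g+h$. By Lemma A.3(2), $|\operatorname{Cov}_0(R,f)|\le Ce^{-c\mu}\|f\|$ for every $f\in V$. With Lemma A.3(3), this gives
$$\operatorname{Var}_0R=\operatorname{Cov}_0(R,S_g+g^*)+\operatorname{Cov}_0(R,h-g^*)\le C\sqrt{\operatorname{Var}_0R/\mu}+Ce^{-c\mu}.$$
So $\operatorname{Var}_0R\le C/\mu$. Since $|\mathbb E_0S_g|\le Cn^{-2}$,
$$\sqrt n\,v^\top(\tilde\theta-\theta_0)=\sqrt n(\mathbb P_n-\mathbb E_0)h+O_P\big(d^2/\sqrt n+\mu^{-1/2}\big).$$
The basis functions have bounded fourth moments, and the coefficients of $h$ have $\ell^1$ norm at most $C\sqrt p$. Therefore $\mathbb E_0(h-\mathbb E_0h)^4\le Cp^2=o(n)$. Lyapunov's theorem gives the standard normal limit.

**3. Calibration.** In an orthonormal basis of $V$ obtained by rescaling the basis functions, each entry of $\hat{\mathcal I}-\mathcal I$ has mean square $O(1/n)$. The operator norm of the difference is thus $O_P(p/\sqrt n)=o_P(1)$. In the same basis $\mathcal I\succeq cI$, so $v^\top\hat{\mathcal I}^{-1}v\to1$ in probability. Under a flat prior, (5) is $\mathcal N(\tilde\theta,\hat{\mathcal I}^{-1}/n)$. The statement about credible intervals follows from Slutsky's theorem. ∎
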